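\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\begin{center}
{\large On Fixed and Periodic Points of Pointwise Contractive Maps with Closed Values: A Sharp Threshold with an Application to Nash Equilibrium}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip\bigskip
\textbf{Abstract}
\end{center}

\noindent We ask whether a set-valued pointwise contraction of modulus $\beta$ on a complete, rectifiably path-connected metric space has a fixed point when its values are closed but not compact. It need not have even a periodic point. If the length metric is at most $\kappa$ times the given metric, then a point of period $n$ is guaranteed exactly when $\kappa\beta^{n+1}<1$. As an application, two-player contractive games on such spaces are guaranteed a pure-strategy Nash equilibrium exactly when $\kappa\beta^{3}<1$.

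\section{Introduction}

The contraction principle of Banach (1922) is a basic source of existence results in analysis and in economics, and it survives two quite different weakenings. The map may be set-valued, with closed and bounded values (Nadler, 1969). Alternatively, the contraction inequality may be imposed only between each point and its near neighbors, provided that any two points are joined by a path of finite length (Hu and Kirk, 1978). Loch-Temzelides (2022) combined the two for maps with compact values, and so obtained Nash equilibria without convexity assumptions. Neither of the two earlier theorems involves compactness. Moreover, in an infinite-dimensional strategy space, continuous payoffs make the sets of best responses closed, but need not make them compact. It is therefore natural to ask what remains of the combined result for closed values.

We show that the answer depends on how long the connecting paths are. With no control on their lengths, there may be no periodic point, however small the modulus $\beta$ is (Proposition \ref{none}). Suppose instead that the length metric is at most $\kappa$ times the given metric. Then the inclusion $x\in F^{(n)}(x)$ has a solution for every such space and map if and only if
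\begin{equation*}
\kappa\beta^{n+1}<1
\end{equation*}
(Propositions \ref{exist} and \ref{sharp}). In particular, the exact condition for fixed points is $\kappa\beta^{2}<1$, whereas the known arguments require $\kappa\beta<1$. The same inequality decides the existence of equilibrium in games where $n$ players are arranged in a ring.

The exponent has a simple source. We can move $n$ consecutive steps of an orbit along a path simultaneously, gaining a factor $\beta$ at each step, and the Hausdorff distance then supplies one further factor. Most of the paper is devoted to showing that nothing more can be gained. Our counterexamples are defined on bounded, separable spaces, and they are contractions on a neighborhood of every point.

\section{Review of Main Concepts}

Edelstein (1961) studied maps that contract all pairs of points closer than a fixed radius. Nadler (1969) and Kuhfittig (1976) obtained set-valued versions on chainable spaces, with closed and bounded values. When the radius varies with the point, the basic single-valued result is that of Hu and Kirk (1978), whose proof was corrected by Jungck (1982). For later single-valued work, see Ciesielski and Jasinski (2016, 2018) and Popescu (2026). Kirk and Shahzad (2013) and Pongsriiam and Termwuttipong (2014) treat both kinds of maps, allowing a variable radius for single-valued maps and using a fixed radius for set-valued ones.

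The work closest to ours is Proposition 14 of Loch-Temzelides (2022), which allows a variable radius and compact values. Like Hu and Kirk, he passes to the length metric, in which the map becomes a global contraction. This step requires short paths from the points of one value to another value. For compact values, such paths are provided by selection theorems; see Belov and Chistyakov (2000). Our examples show that the step fails for closed values. We know of no earlier counterexample in this setting, and of no earlier existence result for closed values that covers $\kappa\beta\geq1$.

All spaces below are nonempty, $0<\beta<1$, and $1\leq\kappa<\infty$. For nonempty subsets $A,B$ of a metric space $(X,d)$, put
\begin{equation*}
H(A,B):=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}\in[0,\infty].
\end{equation*}
This quantity is unchanged by taking closures. It is a metric on the family $C(X)$ of nonempty closed bounded sets, and $C(X)$ is complete whenever $X$ is. A \textit{closed-valued map} from $X$ to $X'$ assigns to each point of $X$ a nonempty closed subset of $X'$, which may be unbounded.

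\begin{definition}
A closed-valued map $F$ is a \textbf{uniform pointwise contraction of modulus} $\beta$ if each $x$ has a radius $\delta(x)>0$ such that $H(F(x),F(y))\leq\beta d(x,y)$ whenever $d(x,y)<\delta(x)$. It is a \textbf{local contraction of modulus} $\beta$ if each point has a neighborhood on which $F$ is $\beta$-Lipschitz with respect to $H$.
\end{definition}

The second property implies the first, and the first implies continuity with respect to $H$. The word ``uniform'' refers only to the modulus.

\begin{definition}
The \textbf{length metric} $d_r(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$. The space $X$ is \textbf{rectifiably path-connected} if $d_r$ is finite, and $\kappa$\textbf{-quasiconvex} if $d_r\leq\kappa d$.
\end{definition}

\begin{definition}
For a closed-valued map $F$ from $X$ to itself, $\Fix(F^{(n)})$ is the set of points $x_0$ for which there are $x_i\in F(x_{i-1})$, $1\leq i\leq n$, with $x_n=x_0$. These are the \textbf{points of period} $n$. The period is not required to be minimal.
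\end{definition}

A uniform pointwise contraction satisfies
\begin{equation}
H(F(x),F(y))\leq\beta d_r(x,y). \label{lip}
\end{equation}
This is contained in the proof of Lemma 13 of Loch-Temzelides (2022), and it also follows from the case $m=0$ of Lemma \ref{transport} below. On a $\kappa$-quasiconvex space, $F$ is therefore $\kappa\beta$-Lipschitz. If the space is complete and $\kappa\beta<1$, a fixed point exists by Nadler's theorem, in the form given for closed values by Covitz and Nadler (1970).

\section{Fixed and Periodic Points in Quasiconvex Spaces}

We begin by moving a finite orbit along a path. With games in mind, we allow a different space at each step. The proof uses an ordering argument of the kind found in Ekeland (1974) and Br\'ezis and Browder (1976).

\begin{lemma}\label{transport}
Let $X_0,\ldots,X_{m+1}$ be complete, and for $0\leq i\leq m$ let $F_i$ be a closed-valued uniform pointwise contraction of modulus $\beta$ from $X_i$ to $X_{i+1}$. Let $\gamma>\beta$. Suppose that $x_{i+1}\in F_i(x_i)$ for $0\leq i<m$, and that $x_0$ is joined to $y_0$ by a path of length at most $L$. Then there are $y_{i+1}\in F_i(y_i)$, $0\leq i<m$, such that
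\begin{equation*}
d(x_i,y_i)\leq\gamma^iL\quad(0\leq i\leq m),\qquad
H(F_m(x_m),F_m(y_m))\leq\gamma^{m+1}L.
\end{equation*}
\end{lemma}

\begin{proof}
Take a $1$-Lipschitz path $p:[0,L]\to X_0$ from $x_0$ to $y_0$. Let $Z$ consist of the tuples $(t,z)=(t,z_0,\ldots,z_m)$ with $z_0=p(t)$ and $z_{i+1}\in F_i(z_i)$. It is closed in $[0,L]\times X_0\times\cdots\times X_m$, because the $F_i$ are continuous and closed-valued. Write $(t,z)\preceq(t',z')$ if $t\leq t'$ and
\begin{equation*}
d(z_i,z_i')\leq\gamma^i(t'-t)\ \text{ for all }i,\qquad
H(F_m(z_m),F_m(z_m'))\leq\gamma^{m+1}(t'-t).
\end{equation*}
This is a partial order on $Z$. Starting from $(0,x_0,\ldots,x_m)$, choose an increasing sequence $(t^k,z^k)$ with
\begin{equation*}
t^{k+1}\geq\sup\{t:(t^k,z^k)\preceq(t,z)\text{ for some }z\}-2^{-k}.
\end{equation*}
Since $t^k$ converges, the sequence is Cauchy. Its limit $(t^*,z^*)$ lies in $Z$ and, by continuity, lies above every term. If $(t^*,z^*)\preceq(t,z)$, then $t\leq t^{k+1}+2^{-k}$ for all $k$, so $t=t^*$.

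Suppose that $t^*<L$. Choose $0<h\leq L-t^*$ such that, for each $i\leq m$, the number $\gamma^ih$ is smaller than the radius of $F_i$ at $z_i^*$. Put $z_0=p(t^*+h)$. Given $z_i$ with $d(z_i^*,z_i)\leq\gamma^ih$, we have
\begin{equation*}
H(F_i(z_i^*),F_i(z_i))\leq\beta\gamma^ih<\gamma^{i+1}h.
\end{equation*}
If $i<m$, we can thus choose $z_{i+1}\in F_i(z_i)$ within $\gamma^{i+1}h$ of $z_{i+1}^*$. This yields $(t^*,z^*)\preceq(t^*+h,z)$, a contradiction. Hence $t^*=L$, and we take $y_i=z_i^*$.
\end{proof}

\begin{proposition}\label{exist}
Let $n\geq1$ and $\kappa\beta^{n+1}<1$. For $i\in\mathbb{Z}/n\mathbb{Z}$, let $X_i$ be complete and $\kappa$-quasiconvex, and let $F_i$ be a closed-valued uniform pointwise contraction of modulus $\beta$ from $X_i$ to $X_{i+1}$. Then there are $x_i^*\in X_i$ with $x_{i+1}^*\in F_i(x_i^*)$ for all $i$. In particular, if all the $F_i$ equal one map $F$, then $\Fix(F^{(n)})\neq\varnothing$.
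\end{proposition}

\begin{proof}
Choose $\gamma\in(\beta,1)$, $\lambda>\kappa$ and $q<1$ with $\lambda\gamma^{n+1}<q$. By a \textit{segment} we mean a sequence $x_j,\ldots,x_{j+n}$ with $x_{i+1}\in F_i(x_i)$. Here the points are indexed by integers, while the spaces and maps are indexed modulo $n$. The \textit{defect} of the segment is $e=d(x_j,x_{j+n})$. Its \textit{profile} is the point of $\prod_iX_i$ with coordinates $x_j,\ldots,x_{j+n-1}$. This profile, call it $z$, satisfies
\begin{equation}
d(z_{i+1},F_i(z_i))\leq e\qquad(i\in\mathbb{Z}/n\mathbb{Z}). \label{defect}
\end{equation}

Start with any segment. If $e=0$, we are done. Otherwise put $y_j=x_{j+n}$, and join $x_j$ to $y_j$ by a path of length at most $\lambda e$. Lemma \ref{transport}, with $m=n$, gives a segment $y_j,\ldots,y_{j+n}$ such that $d(x_i,y_i)\leq\lambda e$ for all $i$ and
\begin{equation*}
H(F_j(x_{j+n}),F_j(y_{j+n}))\leq\gamma^{n+1}\lambda e<qe.
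\end{equation*}
Now $y_{j+1}\in F_j(y_j)=F_j(x_{j+n})$. Consequently, some $y_{j+n+1}\in F_j(y_{j+n})$ is within $qe$ of $y_{j+1}$. The segment $y_{j+1},\ldots,y_{j+n+1}$ has defect at most $qe$, and its profile differs from the old profile by at most $(\lambda+1)e$ in each coordinate.

Repeating this step produces a Cauchy sequence of profiles with defects tending to zero. By (\ref{defect}) and continuity, its limit has the required property.
\end{proof}

\section{Sharpness of the Threshold}

Our next goal is the converse, including the case of equality. A single map excludes all periods up to $n$, and it excludes approximate cycles as well.

\begin{proposition}\label{sharp}
Let $n\geq1$ and $\kappa\beta^{n+1}\geq1$. There are a bounded, separable, complete, $\kappa$-quasiconvex space $X$, a local contraction $F:X\to C(X)$ of modulus $\beta$, and a number $\eta>0$ such that
\begin{equation*}
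\max_{1\leq i\leq k}d(p_i,F(p_{i-1}))\geq\eta
\end{equation*}
whenever $1\leq k\leq n$ and $p_0,\ldots,p_k\in X$ satisfy $p_k=p_0$. In particular, $\Fix(F^{(k)})=\varnothing$ for $1\leq k\leq n$.
\end{proposition}

We first construct the map on a countable tree of words. We then complete the tree and attach intervals to make it quasiconvex.

A \textit{letter} is a pair $(w,j)$, where $w\in\mathbb{Q}\cap(0,1/4]$ is its \textit{weight} and $j\in\{0,\ldots,n\}$ is its \textit{type}. Its \textit{length} is $\beta^jw$. A \textit{word} is a finite, possibly empty, sequence of letters. We write $|x|$ for the total weight of the word $x$, and $x\wedge x'$ for the longest common prefix of $x$ and $x'$.

A word \textit{remembers} $w$ if it contains a letter of weight $w$ that is followed by letters of total weight at least $1/2$. Let $W$ be the set of words in which, at each occurrence of a letter $(w,n)$, the preceding part of the word remembers $w$. This set is closed under taking prefixes and under appending letters of type less than $n$. Let $D(x,x')$ be the total length of the letters that follow $x\wedge x'$ in $x$ and in $x'$. We give $W$ the metric $d=\min\{1,D\}$.

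\begin{definition}\label{rel}
For $x,y\in W$, write $y\in R(x)$ if the following holds for some $\epsilon>0$. Let $a_1,\ldots,a_m$ be the letters of $x$ of weight at most $\epsilon$, in their order of occurrence. Then $y$ is a concatenation $u_0u_1\cdots u_m$ of possibly empty \textbf{blocks}, where $u_0$ contains letters of type $0$, each of weight at most $\epsilon$, with total weight at least $1$. Moreover, for each $a_i=(w,j)$, at least one of the following is true:

(A) $u_i$ contains the letter $(w,j+1)$;

(B) some letters of type $0$ in $u_i$ have total weight exactly $w$;

(C) $j=n-1$, and $u_0\cdots u_{i-1}$ does not remember $w$.
\end{definition}

Thus, after an opening block, $y$ answers the light letters of $x$ in order. Answers (A) and (C) are short, and they will give the contraction property. Answer (B) is longer, but it can be written in arbitrarily small steps. Letters of type $n$ have no short answer, and the memory requirement will keep them from accumulating at any point.

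To \textit{subdivide} a word of type $0$ letters is to replace each letter by finitely many type $0$ letters of the same total weight. Such a word $v$ \textit{leads $y$ into $R(x)$} if $yv'\in R(x)$ for every subdivision $v'$ of $v$, including $v$ itself.

\begin{lemma}\label{moves}
Each $R(x)$ is nonempty. For $x,x'\in W$:

(a) if $y\in R(x)$, $x'$ is a prefix of $x$, and $y$ is a prefix of $y'\in W$, then $y'\in R(x')$;

(b) if no letter of type $n$ follows $x\wedge x'$ in $x$ or in $x'$, then $H(R(x),R(x'))\leq\beta D(x,x')$;

(c) every $y\in R(x)$ is led into $R(x')$ by a word of weight at most $\min\{1,|x'|-|x\wedge x'|\}$.
\end{lemma}

\begin{proof}
\textit{(a)} Keep $\epsilon$. Merge the blocks that are no longer needed, together with the additional letters of $y'$, into the last remaining block.

\textit{(b)} Let $y\in R(x)$. By (a), $y\in R(x\wedge x')$, say with parameter $\epsilon$. Go through the remaining letters $(w,j)$ of $x'$ in order. If $w>\epsilon$, do nothing. If $w\leq\epsilon$, $j=n-1$, and the word built so far does not remember $w$, append an empty block. In the remaining cases, append the one-letter block $(w,j+1)$; the word stays in $W$. The result belongs to $R(x')$, and the appended letters have total length at most $\beta D(x,x')$. The same argument applies with $x$ and $x'$ exchanged.

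\textit{(c)} Let $v$ be the part of $x'$ after $x\wedge x'$, with all types changed to $0$. By (a) and alternative (B), $v$ leads $y$ into $R(x')$; the pieces of any letter heavier than $\epsilon$ are merged into the preceding block. Alternatively, choose $N\geq4$ with $1/N$ smaller than every weight in $x'$. Taking $\epsilon=1/N$ and $m=0$ in Definition \ref{rel}, we see that $N$ copies of $(1/N,0)$ lead every word of $W$ into $R(x')$. This also proves nonemptiness.
\end{proof}

The next lemma shows that an orbit cannot come close to its starting point within $n$ steps.

\begin{lemma}\label{gap}
If $1\leq k\leq n$ and $x_i\in R(x_{i-1})$ for $1\leq i\leq k$, then $d(x_0,x_k)\geq\beta^n/4$.
\end{lemma}

\begin{proof}
Call the letters of $x_k$ that follow $x_0\wedge x_k$ \textit{terminal}. It suffices to prove that their total weight exceeds $1/4$, so suppose that it does not. By Lemma \ref{moves}(a), we may replace $x_0$ by $x_0\wedge x_k$. In this proof, a letter means an occurrence in one of $x_1,\ldots,x_k$. The letters of $x_0$ are identified with the nonterminal letters of $x_k$, and indices larger than $k$ are reduced modulo $k$ to $1,\ldots,k$.

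For each relation $x_i\in R(x_{i-1})$, fix a parameter $\epsilon_i$, the blocks, one alternative for each block after the opening one, and the letters that witness Definition \ref{rel}. Let $\epsilon=\epsilon_h$ be the smallest of the parameters. Every nonterminal letter of $x_i$ of weight at most $\epsilon$ has its own block in $x_{i+1}$. In cases (A) and (B), call the witnessing letters in that block its \textit{children}. Their weights add up to the weight of the parent. In case (C), call the letter \textit{ignored}. Terminal and ignored letters have no children. Since the blocks are in order, the children of an earlier letter precede those of a later letter.

Let $G_0$ be the set of witnessing letters in the opening block of $x_h$, and let $G_{l+1}$ be the set of children of the letters in $G_l$. Thus $G_l$ lies in $x_{h+l}$ and consists of letters of weight at most $\epsilon$. We claim that
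\begin{equation}
\text{all of $G_l$ precedes the block of each nonterminal letter of $G_{l+k-1}$.} \label{order}
\end{equation}
For $l=0$, this holds because $G_0$ lies in an opening block. If it holds for $l$, then $G_l$ precedes $G_{l+k}$, and passing to blocks gives the claim for $l+1$.

It follows that the sets $G_l$ are pairwise disjoint, and hence eventually empty. If $\theta_l$ denotes the weight of the terminal letters in $G_l$, then $\sum_l\theta_l\leq1/4$. The set $G_0$ weighs at least $1$, and weight is lost only at terminal or ignored letters. Some $G_l$ must therefore contain an ignored letter. Let $G_q$ be the first such set, and let $c=(w,n-1)$ be its earliest ignored letter.

A letter of positive type in any $G_l$ arises through (A), so it has a parent of the same weight and of type one less. Since $k\leq n$, we can go back $k-1$ generations from $c$. We reach a letter $b$ of weight $w$ in $G_l$, where $l=q-k+1\geq0$. Let $z$ be the prefix of $x_{h+l}$ that precedes the block of $c$. By (\ref{order}), $z$ contains $G_l$.

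Let $E\subseteq G_{l+k}$ consist of the descendants of the letters of $G_l$ that precede $b$. The descendants of those letters in $G_q$ precede $c$. Hence none of them is ignored, and $z$ contains $E$. By (\ref{order}), $E$ follows $b$. The weight of $E$ falls short of the weight of the part of $G_l$ before $b$ by at most $\theta_l+\cdots+\theta_q$, while $G_l$ weighs at least $1-\theta_0-\cdots-\theta_{l-1}$. Together, $E$ and the part of $G_l$ after $b$ therefore weigh at least
\begin{equation*}
1-w-(\theta_0+\cdots+\theta_q)\geq\tfrac12.
\end{equation*}
Thus $z$ remembers $w$, which contradicts (C) for the letter $c$.
\end{proof}

Although $W$ contains no nonconstant path, the values of $R$ can be joined by paths of sets.

\begin{lemma}\label{paths}
For distinct $x,x'\in W$, there are $0<T\leq\beta^{-n}d(x,x')$ and nonempty sets $P_t\subseteq W$, $0\leq t\leq T$, with $P_0=R(x)$, $P_T=R(x')$ and $H(P_s,P_t)\leq|s-t|$.
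\end{lemma}

\begin{proof}
Put $T=\min\{1,|x|+|x'|-2|x\wedge x'|\}$. The bound on $T$ holds because the length of a letter is at least $\beta^n$ times its weight. Define
\begin{align*}
A_t&:=\{y\in R(x):\text{a word of weight at most $T-t$ leads $y$ into $R(x')$}\},\\
A_t'&:=\{y\in R(x'):\text{a word of weight at most $t$ leads $y$ into $R(x)$}\}.
\end{align*}
Lemma \ref{moves}(c) gives $A_0=R(x)$ and $A_T'=R(x')$. Also, $A_T=A_0'=R(x)\cap R(x')$.

Let $s<t$. Then $A_t\subseteq A_s$. Conversely, let $y\in A_s$ and $\delta>0$. Take a word of weight at most $T-s$ that leads $y$ into $R(x')$, and subdivide it into letters lighter than $\delta$. Write the result as $v_1v_2$, where $v_2$ is the longest suffix of weight at most $T-t$. Then $|v_1|\leq t-s+\delta$. Moreover, $yv_1\in R(x)$ by Lemma \ref{moves}(a), and $v_2$ leads $yv_1$ into $R(x')$. Thus $yv_1\in A_t$. It follows that each $A_t$ is nonempty and that $H(A_s,A_t)\leq t-s$. By symmetry, the same holds for $A_t'$. We take $P_t=A_t\cup A_t'$.
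\end{proof}

The last ingredient extends the contraction property from a subspace. It will be used again in the next section.

\begin{lemma}\label{extend}
Let $(X,d_0)$ be complete, let $Y\subseteq X$ be closed, and let $F:X\to C(Y)$ be continuous. Suppose that the restriction of $F$ to $Y$ is a local contraction of modulus $\beta$. Put
\begin{equation*}
d_1(p,q):=\max\{d_0(p,q),\ \beta^{-1}H(F(p),F(q))\}.
\end{equation*}
There is a complete metric $d$ on $X$, inducing the same topology, such that $d_0\leq d\leq d_1$, $d=d_0$ on $Y$, and $F$ is a local contraction of modulus $\beta$ on $(X,d)$.
\end{lemma}

\begin{proof}
Let $d(q,q')$ be the smaller of $d_1(q,q')$ and
\begin{equation}
\inf_{e,e'\in Y}\big[d_1(q,e)+d_0(e,e')+d_1(e',q')\big]. \label{detour}
\end{equation}
Since $d_0\leq d_1$, this is a metric, it lies between $d_0$ and $d_1$, and it equals $d_0$ on $Y$. In particular, $H$ is unchanged on $C(Y)$. Continuity of $F$ makes the three metrics topologically equivalent. Together with $d\geq d_0$, this shows that $d$ is complete.

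Near a point outside $Y$, the infimum (\ref{detour}) is bounded away from zero. On a small neighborhood of such a point we thus have $d=d_1$, and $F$ is $\beta$-Lipschitz. Now let $p\in Y$, and let $F$ be $\beta$-Lipschitz on the open ball of radius $r$ about $p$ in $Y$. Take $q,q'\in X$ at distance less than $r/3$ from $p$. If $d(q,q')=d_1(q,q')$, there is nothing to prove. Otherwise, points $e,e'$ that nearly attain (\ref{detour}) lie in that ball, and so
\begin{equation*}
H(F(q),F(q'))\leq\beta\big[d_1(q,e)+d_0(e,e')+d_1(e',q')\big].
\end{equation*}
Passing to the infimum gives $H(F(q),F(q'))\leq\beta d(q,q')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $Y$ be the completion of $W$. For $x\in W$, let $F(x)$ be the closure of $R(x)$ in $Y$. By Lemma \ref{paths}, $F$ is $\beta^{-n}$-Lipschitz, so it extends to a $\beta^{-n}$-Lipschitz map $F:Y\to C(Y)$.

We first show that this map is a local contraction. Fix $\xi\in Y$ and a word $z\in W$ with $d(z,\xi)<\beta^n/4$. Let $w_*$ be the least weight in $z$, or $1/4$ if $z$ is empty. If $x\in W$ and $d(x,\xi)<\beta^n/4$, then $D(x,z)<\beta^n/2$, so $|x|-|x\wedge z|<1/2$. Every weight remembered by a prefix of $x$ therefore occurs in $z$. Hence each letter of type $n$ in $x$ has length at least $\beta^nw_*$. Two words in the open ball of radius $\beta^nw_*/2$ about $\xi$ consequently satisfy the hypothesis of Lemma \ref{moves}(b), and for them $D=d$. By density, $F$ is $\beta$-Lipschitz on this ball.

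Next, for each pair of distinct words $x,x'\in W$, attach to $Y$ an interval of length $\kappa d(x,x')$ with ends $x$ and $x'$. Call the resulting set $X$, and give it the usual glued metric $d_0$. Explicitly, $d_0(q,q')$ is the least value of $s+d(e,e')+s'$, where $q$ reaches $e\in Y$ by traveling a distance $s$ along its interval, and likewise for $q'$. For $q\in Y$ we take $e=q$ and $s=0$. If $q$ and $q'$ share an interval, the distance along it is also allowed. No interval is shorter than the distance between its ends, so $d_0$ extends the metric of $Y$. The space $X$ is bounded and separable. It is complete, since a Cauchy sequence either approaches $Y$ or eventually stays in one interval.

On the interval from $x$ to $x'$, let $F$ run at constant speed through the closures of the sets $P_t$ of Lemma \ref{paths}. The hypothesis $\kappa\beta^{n+1}\geq1$ gives
\begin{equation*}
T\leq\beta^{-n}d(x,x')\leq\beta\cdot\kappa d(x,x').
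\end{equation*}
Thus $F$ is $\beta$-Lipschitz along each interval, and it is $\beta^{-n}$-Lipschitz on $(X,d_0)$. Equip $X$ with the metric $d$ of Lemma \ref{extend}. Then $X$ is bounded, separable and complete, and $F$ is a local contraction of modulus $\beta$.

The parametrization of each interval is $1$-Lipschitz for $d_1$, and hence for $d$. This gives $d_r\leq\kappa d$ on $W$. Given $\xi\in Y$, choose words $x_i\to\xi$ with $\sum_id(x_i,x_{i+1})$ as small as desired. Concatenating the corresponding intervals shows that there are words arbitrarily close to $\xi$ in $d_r$. Therefore $d_r\leq\kappa d$ on $Y$. The description of $d_0$ now yields $d_r\leq\kappa d_0\leq\kappa d$ on $X$.

Finally, by (\ref{lip}), $F$ is Lipschitz with constant $K=\kappa\beta$. Put $S=1+K+\cdots+K^n$ and $\eta=\beta^n/(8S)$. Suppose that $k\leq n$, $p_k=p_0$, and $d(p_i,F(p_{i-1}))<\eta$ for $1\leq i\leq k$. The values of $F$ lie in $Y$, so there is $x_0\in W$ with $d(x_0,p_0)<\eta$. We can then successively choose $x_i\in R(x_{i-1})$ with
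\begin{equation*}
d(x_i,p_i)<\eta+Kd(x_{i-1},p_{i-1}).
\end{equation*}
It follows that $d(x_0,x_k)<2S\eta=\beta^n/4$, contrary to Lemma \ref{gap}.
\end{proof}

\section{Rectifiably Path-Connected Spaces}

By Proposition \ref{exist}, every example on a quasiconvex space has points of all sufficiently large periods. Under rectifiable path-connectedness alone, even this conclusion fails.

\begin{proposition}\label{none}
For every $\beta\in(0,1)$, there are a bounded, separable, complete, contractible space $X$, in which any two points are joined by a path of length at most $2/\beta$, and a local contraction $F:X\to C(X)$ of modulus $\beta$, such that $\Fix(F^{(n)})=\varnothing$ for all $n\geq1$.
\end{proposition}

The idea is to attach to each point a sequence of integers whose tail increases along orbits. Let $\Sigma$ be the set of strictly increasing sequences $s=(s_1,s_2,\ldots)$ of positive integers, and put $s_0=0$. If $s$ and $s'$ first differ at the index $m$, let
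\begin{equation*}
\rho(s,s'):=\beta^{s_{m-1}}.
\end{equation*}
This is an ultrametric inducing the product topology. It is complete, because the coordinates of a Cauchy sequence become constant one after another. Let $U$ be the set of sequences in $[0,1]$ that tend to zero, with the supremum metric. Define
\begin{equation*}
Y:=\{(u,s)\in U\times\Sigma:u_m=1\text{ whenever $s_m$ is odd}\},
\end{equation*}
and let $d_Y$ be the maximum of the two coordinate metrics. Being closed in $U\times\Sigma$, the space $Y$ is complete and separable. Its diameter is at most $1$.

For $(u,s)\in Y$, let $\nu(s)$ be the least integer $\nu\geq1$ such that $s_m$ is even for all $m>\nu$. This number is finite and locally constant on $Y$. Indeed, if $u_m<1/2$ for $m>m_0$, then for all nearby $(u',s')\in Y$, the sequence $s'$ is even after $m_0$ and agrees with $s$ up to $m_0$.

\begin{definition}
Let $x=(u,s)\in Y$. Put $Q_0(x)=Y$. For $0<\tau\leq1$, let $Q_\tau(x)$ consist of the points $(v,t)\in Y$ for which there is an integer $M>\nu(s)$ such that $v_M\geq\tau$ and at least one of the following holds:

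(i) $t_i>s_{i+2-M+M^2}$ for all $i\geq M-1$;

(ii) $t_M$ is odd, and $t_i>s_{i+2-M}$ for all $i\geq M-1$.
\end{definition}

For any $(v,t)\in Y$ and $M\geq2$, we can enforce (i) by replacing the terms $t_i$, $i\geq M-1$, by sufficiently large increasing even numbers. We call this a \textit{reset at $M$}. It keeps the point in $Y$ and moves it by at most $\beta^{t_{M-2}}\leq\beta^{M-2}$.

\begin{lemma}\label{Q}
(a) The sets $Q_\tau(x)$ are nonempty and closed, and $H(Q_\sigma(x),Q_\tau(x))\leq|\sigma-\tau|$.

(b) Each map $Q_\tau:Y\to C(Y)$ is continuous, and $Q_1$ is a local contraction of modulus $\beta$.

(c) The map $Q_1$ has no periodic point.
\end{lemma}

\begin{proof}
\textit{(a)} Let $\tau>0$. Along a convergent sequence in $Q_\tau(x)$, the integers $M$ are bounded, since the first coordinate of the limit tends to zero. Pass to a subsequence on which $M$ and the alternative are constant. The defining conditions then hold at the limit, so $Q_\tau(x)$ is closed.

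For $\sigma<\tau$, we have $Q_\tau(x)\subseteq Q_\sigma(x)$. If $\sigma>0$, replacing $v_M$ by $\max\{v_M,\tau\}$ moves a point of $Q_\sigma(x)$ into $Q_\tau(x)$, by a distance of at most $\tau-\sigma$. If $\sigma=0$, choose $M>\nu(s)$ with $\beta^{M-2}\leq\tau$, reset at $M$, and make the same replacement. This proves the estimate and nonemptiness.

\textit{(b)} We may assume that $\tau>0$. Work in a neighborhood on which $\nu(s)$, $s_1$ and $s_2$ are constant. Let $x=(u,s)$ and $x'=(u',s')$ lie in it. If $s=s'$, then $Q_\tau(x)=Q_\tau(x')$. Otherwise, let $m\geq3$ be the first index at which $s$ and $s'$ differ. Given $(v,t)\in Q_\tau(x)$, with associated integer $M$, we move it into $Q_\tau(x')$ while keeping $v$ and $M$. There are three cases.

Suppose first that (ii) holds, or that (i) holds and $M^2<m-1$. Write the relevant inequalities as $t_i>s_{i+c}$, and put $p=m-1-c$. Then $p\geq M-1$, and $p\geq M$ under (ii). Keep $t_1,\ldots,t_p$, and continue with sufficiently large even terms. The same alternative now holds for $s'$. Since $t_p>s_{m-1}$, the point has moved by at most $\beta^{t_p}\leq\beta\rho(s,s')$.

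Suppose next that (i) holds, $M^2\geq m-1$, and $v_M=1$. Then $t_{M-1}>s_{M^2+1}>s_{m-1}>s_1'$. Keep $t_1,\ldots,t_{M-1}$, and continue with a large odd term followed by large even terms. The new point lies in $Y$ because $v_M=1$, and it satisfies (ii) for $s'$. Again, it has moved by at most $\beta\rho(s,s')$.

In the remaining case, $M^2\geq m-1$ and $v_M<1$. A reset at $M$, made for $s'$, moves the point by at most $\beta^{\sqrt{m-1}-2}$.

The same bounds hold with $x$ and $x'$ exchanged, and they tend to zero as $x'\to x$. Thus $Q_\tau$ is continuous. For $\tau=1$, the last case does not occur, so $H(Q_1(x),Q_1(x'))\leq\beta d_Y(x,x')$.

\textit{(c)} Let $(v,t)\in Q_1(u,s)$, with associated integer $M$. Under (ii), we have $\nu(t)\geq M$. Under either alternative, it follows that for all large $i$,
\begin{equation*}
t_{i+\nu(t)^2}>s_{i+2-M+M^2}>s_{i+\nu(s)^2},
\end{equation*}
where the last inequality uses $\nu(s)\leq M-1$. Around a cycle, these inequalities would give $s_{i+\nu(s)^2}>s_{i+\nu(s)^2}$ for large $i$.
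\end{proof}

\begin{proof}[Proof of Proposition \ref{none}]
Let $X$ be the cone obtained from $Y\times[0,1]$ by identifying $Y\times\{0\}$ to a point, with the metric
\begin{equation*}
d_0((x,\tau),(x',\tau')):=\min\{d_Y(x,x')+|\tau-\tau'|,\ \tau+\tau'\}.
\end{equation*}
It is complete, separable and contractible, and $Y\times\{1\}$ is a closed isometric copy of $Y$. Identify this copy with $Y$, and define $F(x,\tau)=Q_\tau(x)$. By Lemma \ref{Q}(a) and (b), $F$ satisfies the hypotheses of Lemma \ref{extend}. Give $X$ the resulting metric $d$. Each ray $\tau\mapsto(x,\tau)$ is $\beta^{-1}$-Lipschitz for $d_1$, and hence for $d$. Any two points are therefore joined through the vertex by a path of length at most $2/\beta$. All values of $F$ lie in $Y$, where $F=Q_1$, so Lemma \ref{Q}(c) excludes periodic points.
\end{proof}

\section{An Application: Nash Equilibria in Ring Games}

Consider $n\geq2$ players, indexed by $\mathbb{Z}/n\mathbb{Z}$. Player $i$ chooses a strategy $x_i$ in a complete metric space $X_i$. In a \textit{ring game}, the payoff of player $i$ has the form $u_i(x_i,x_{i-1})$. Every two-player game is of this kind. The best responses of player $i$ are
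\begin{equation*}
BR_i(x_{i-1}):=\operatorname*{arg\,max}_{x_i\in X_i}u_i(x_i,x_{i-1}),
\end{equation*}
and a pure-strategy Nash equilibrium is a profile with $x_i\in BR_i(x_{i-1})$ for all $i$. Adapting a term of Loch-Temzelides (2022), we call the game \textit{$\beta$-contractive} if every $BR_i$ is a closed-valued uniform pointwise contraction of modulus $\beta$.

\begin{corollary}\label{games}
Let $n\geq2$.

(a) If $\kappa\beta^{n+1}<1$, then every $\beta$-contractive ring game with $n$ players and $\kappa$-quasiconvex strategy spaces has a pure-strategy Nash equilibrium.

(b) If $\kappa\beta^{n+1}\geq1$, then there is such a game, with bounded separable strategy spaces and Lipschitz payoffs, and a number $\eta>0$, such that at every profile some player can gain at least $\eta$ by deviating.

(c) For every $\beta$, there is a $\beta$-contractive ring game with $n$ players, rectifiably path-connected strategy spaces and continuous payoffs that has no pure-strategy Nash equilibrium.
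\end{corollary}

\begin{proof}
Part (a) is Proposition \ref{exist} with $F_i=BR_{i+1}$. For (b) and (c), take $X$ and $F$ from Propositions \ref{sharp} and \ref{none}, respectively. Put $X_i=X$ and
\begin{equation*}
u_i(x_i,x_{i-1}):=-d(x_i,F(x_{i-1})).
\end{equation*}
Then $BR_i=F$, and by switching to a best response player $i$ gains $d(x_i,F(x_{i-1}))$. The payoffs are continuous, and in case (b) they are Lipschitz by (\ref{lip}). The two propositions give the conclusions.
\end{proof}

For two players, the exact condition is thus $\kappa\beta^3<1$. With more players and arbitrary interactions, Proposition \ref{exist} can still be applied to the joint best response, since a finite product of $\kappa$-quasiconvex spaces is $\kappa$-quasiconvex in the maximum metric. If that map is a closed-valued uniform pointwise contraction of modulus $\beta$, an equilibrium exists whenever $\kappa\beta^2<1$. We do not know whether this last condition is sharp for games with three or more players.

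\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Banach, S. (1922). Sur les op\'erations dans les ensembles abstraits et leur application aux \'equations int\'egrales. \textit{Fund. Math.} 3, 133--181.

\item Belov, S. A., and V. V. Chistyakov (2000). A selection principle for mappings of bounded variation. \textit{J. Math. Anal. Appl.} 249, 351--366.

\item Br\'ezis, H., and F. E. Browder (1976). A general principle on ordered sets in nonlinear functional analysis. \textit{Adv. Math.} 21, 355--364.

\item Ciesielski, K. C., and J. Jasinski (2016). On fixed points of locally and pointwise contracting maps. \textit{Topology Appl.} 204, 70--78.

\item Ciesielski, K. C., and J. Jasinski (2018). Fixed point theorems for maps with local and pointwise contraction properties. \textit{Canad. J. Math.} 70, 538--594.

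\item Covitz, H., and S. B. Nadler, Jr. (1970). Multi-valued contraction mappings in generalized metric spaces. \textit{Israel J. Math.} 8, 5--11.

\item Edelstein, M. (1961). An extension of Banach's contraction principle. \textit{Proc. Amer. Math. Soc.} 12, 7--10.

\item Ekeland, I. (1974). On the variational principle. \textit{J. Math. Anal. Appl.} 47, 324--353.

\item Hu, T., and W. A. Kirk (1978). Local contractions in metric spaces. \textit{Proc. Amer. Math. Soc.} 68, 121--124.

\item Jungck, G. (1982). Local radial contractions---a counter-example. \textit{Houston J. Math.} 8, 501--506.

\item Kirk, W. A., and N. Shahzad (2013). Remarks on metric transforms and fixed-point theorems. \textit{Fixed Point Theory Appl.} 2013:106.

\item Kuhfittig, P. K. F. (1976). Fixed points of locally contractive and nonexpansive set-valued mappings. \textit{Pacific J. Math.} 65, 399--403.

\item Loch-Temzelides, T. (2022). On fixed points of locally and pointwise contractive set-valued maps with an application to the existence of Nash equilibrium in games. arXiv preprint, November 2022.

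\item Nadler, S. B., Jr. (1969). Multi-valued contraction mappings. \textit{Pacific J. Math.} 30, 475--488.

\item Pongsriiam, P., and I. Termwuttipong (2014). On metric-preserving functions and fixed point theorems. arXiv:1405.7259.

\item Popescu, O. (2026). On significant pointwise contractions and annular contractions. arXiv:2606.21319.

\end{list}

\end{document}
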